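\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\EE}[1]{\mathbb{E}\bigl[#1\bigr]}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\sigmaDP}{\sigma_{\mathrm{DP}}}
\newcommand{\pX}{\tilde{\bar{X}}}
\newcommand{\pmu}{\tilde{\hat{\mu}}}

\begin{document}

\title{A Short Convergence Proof for Private Decentralized
Online Personalized Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the consensus-based algorithm of Yakimenka, Lin, Rosnes, and
Kliewer for differentially private online mean estimation over a
communication graph. Their main theorem gives the leading term of its
mean squared error under an oracle decision rule. We give a short and
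complete proof that does not solve the error recursion and uses no
eigenvalues, matrix powers, or strict contraction. The proof needs only
finite variances instead of bounded data, and it sharpens the remainder
at time $t$ from $o(1/t)$ to $O((\ln t)^2/t^2)$.
\end{abstract}

\section{Introduction}

Collaborative methods such as federated learning \cite{McMahan17} let an
agent benefit from data held by others. When the agents' distributions
differ, each of them must also find out whose data is relevant to its
own task, see, e.g., \cite{Ghosh20}. Online personalized mean estimation,
introduced in \cite{Asadi22}, is a basic model of this situation: every
agent observes a stream of samples and wants to learn its mean, which
some of the other agents share. A communication graph and a consensus
algorithm were added to the model in \cite{Galante25}, and differential
privacy (DP) in \cite{Yakimenka24}. Yakimenka, Lin, Rosnes, and Kliewer
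\cite{Yakimenka25} combined the two in the algorithm Private-C-ColME.
Their main theorem \cite[Thm.~1]{Yakimenka25} determines its asymptotic
mean squared error (MSE) under an oracle decision rule, and hence tells
when private collaboration beats local estimation.

The only argument for this theorem that we know of is the sketch in
\cite{Yakimenka25}. It expands the error in powers of the mixing matrix
$W$, uses the spectral gap to show that these powers tend to a rank-one
projection, and bounds the remainder through their decay. Related
analyses are also spectral. The fourth-moment bound for the nonprivate
algorithm in \cite[Thm.~2]{Galante25} goes through the second largest
eigenvalue modulus of $W$, and the Laplacian variant in
\cite{Stankovic26} is treated by diagonalization. For running consensus,
where fresh samples are mixed instead of sample means, the error is
expanded in matrix products and bounded through a second eigenvalue
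\cite[Ch.~2]{Braca13}.

This paper proves the theorem without the expansion, the convergence of
the powers, or the decay estimate (see Theorem~\ref{thm:main}). One
subtraction takes their place. Comparing the recursion at two consecutive
times shows that the error vector moves slowly, so it is almost fixed by
$W$. On a connected graph, such a vector is almost constant. Only the sum
of its entries then matters, and this sum does not depend on $W$.

The tools are not new. Separating the network average from the
disagreement is standard, see, e.g., \cite{Braca13,Bianchi13,Galante25}.
The subtraction is the usual way to bound the fixed-point residual of
Halpern's iteration \cite{Halpern67}, see, e.g.,
\cite{Leustean07,Bravo24}, and increments of the inputs play a similar
role in dynamic average consensus \cite{Zhu10}. Our contribution is to
treat the consensus update as a Halpern iteration with a slowly moving
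random anchor, and to observe that a crude bound on its residual already
gives the exact leading constant.

\section{Preliminaries}

\subsection{Notation}

We write $[n]\triangleq\{1,\dotsc,n\}$ and
$H_t\triangleq\sum_{s=1}^t 1/s\le 1+\ln t$. The all-one vector is $\one$,
and $x^\perp\triangleq x-\frac1n(\one^\top x)\one$ is the part of
$x\in\mathbb{R}^n$ orthogonal to $\one$. For a random vector $U$, we use
the norm $\norm{U}\triangleq(\mathbb{E}[U^\top U])^{1/2}$, which is the
Euclidean norm when $U$ is deterministic. Order notation refers to
$t\to\infty$ with all other parameters fixed.

\subsection{Doubly Stochastic Matrices}

A nonnegative square matrix $W$ is \emph{doubly stochastic} if all its
rows and columns sum to one. It is \emph{irreducible} if every index can
be reached from every other by steps $a\to b$ with $W_{ab}>0$.

\begin{lemma}\label{lem:W}
If $W$ is doubly stochastic and irreducible, then there is a constant $K$
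such that every vector $x$, deterministic or random, satisfies
\[
\norm{Wx}\le\norm{x}
\quad\text{and}\quad
\norm{x^\perp}\le K\norm{x-Wx}.
\]
\end{lemma}

\begin{IEEEproof}
It suffices to treat deterministic $x$, since we can then square and take
expectations. By convexity, $(Wx)_a^2\le\sum_b W_{ab}x_b^2$, and summing
over $a$ gives the first inequality.

If $Wy=y$ and $y_a$ is a largest entry of $y$, then $y_b=y_a$ whenever
$W_{ab}>0$, so $y$ is constant by irreducibility. Thus $I-W$ is injective
on the subspace orthogonal to $\one$ and has a linear left inverse $B$
there. Hence $x^\perp=B(I-W)x^\perp=B(x-Wx)$, and we take for $K$ the
operator norm of $B$.
\end{IEEEproof}

\section{Model and Algorithm}

\subsection{System Model}

The setting is that of \cite{Yakimenka25}. The agents $a\in[M]$ are the
vertices of a fixed simple undirected graph $\set G$, and $\set N_a$ is
the set of neighbors of $a$. At each time $t=1,2,\dotsc$, agent $a$ draws
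a sample $X_a^{(t)}$ from a distribution $\set D_a$ with mean $\mu_a$ and
variance $\sigma_a^2$. It also draws a noise term $Z_a^{(t)}$ with mean
zero and variance $\sigmaDP^2$. All samples and noise terms are
independent.

The similarity class of $a$ is
$\set C_a\triangleq\{b\in[M]:\mu_b=\mu_a\}$. Deleting all edges between
different classes splits $\set G$ into connected \emph{components}. We
denote by $\set G_a$ the component of $a$, by $n_a$ its number of agents,
and by $d_a$ the degree of $a$ in it.

\subsection{Private-C-ColME Algorithm}

Starting from $\pmu_a^{(0)}=0$, each agent $a$ does the following at time
$t$ \cite[Alg.~1]{Yakimenka25}.
\begin{enumerate}
\item It updates its sample mean
$\bar X_a^{(t)}=\frac1t\sum_{i=1}^t X_a^{(i)}$ and sends its neighbors
the privatized mean
\[
\pX_a^{(t)}=\frac1t\sum_{i=1}^t\bigl(X_a^{(i)}+Z_a^{(i)}\bigr).
\]
\item It uses a decision rule to select a set $\set C_a^{(t)}$,
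consisting of itself and some of its neighbors, and sends
$|\set C_a^{(t)}|$.
\item It computes and sends the consensus estimate
\begin{equation}\label{eq:update}
\pmu_a^{(t)}=(1-\alpha_t)\pX_a^{(t)}
+\alpha_t\sum_{b\in\set C_a^{(t)}}W_{ab}^{(t)}\pmu_b^{(t-1)}.
\end{equation}
\item It outputs $\hat\mu_a^{(t)}=\bar X_a^{(t)}$ if
$|\set C_b^{(t)}|\le2$ for all $b\in\set C_a^{(t)}$, and
$\hat\mu_a^{(t)}=\pmu_a^{(t)}$ otherwise.
\end{enumerate}
Here, $\alpha_t=t/(t+1)$ and, for $b\in\set C_a^{(t)}\setminus\{a\}$,
\begin{equation}\label{eq:W}
W_{ab}^{(t)}=\frac{1}{\max\{|\set C_a^{(t)}|,|\set C_b^{(t)}|\}+1}.
\end{equation}
The other off-diagonal entries are zero, and the diagonal is chosen so
that each row sums to one.

\subsection{Decision Rule}\label{sec:oracle}

The \emph{oracle} rule is
$\set C_a^{(t)}=\{a\}\cup(\set N_a\cap\set C_a)$, so that
$|\set C_a^{(t)}|=d_a+1$. This has two consequences.

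First, $W^{(t)}$ is independent of $t$, symmetric, and block diagonal with
one block per component. Its diagonal is positive, because the
off-diagonal entries of row $a$ sum to at most $d_a/(d_a+2)$. Every edge
of a component has positive weight, so each block is doubly stochastic
and irreducible.

Second, agent $a$ outputs its own sample mean if and only if $n_a\le2$.
Indeed, the test in the last step says that $a$ and its neighbors in
$\set G_a$ have degree at most one, i.e., that $\set G_a$ is a single
vertex or a single edge.

\section{Privacy and Convergence}

\subsection{Privacy}

The messages depend on the samples only through the sums
$X_a^{(t)}+Z_a^{(t)}$. As noted in \cite{Yakimenka25}, for data in an
interval of length $2L$, Laplace noise with $\sigmaDP^2=8L^2/\epsilon^2$
therefore gives $\epsilon$-DP \cite{Dwork06}. Below, only the mean and the
variance of the noise are used.

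\subsection{Convergence}

The following statement contains \cite[Thm.~1]{Yakimenka25}, where the
supports are bounded and the remainder is $o(1/t)$.

\begin{theorem}\label{thm:main}
Let all $\set D_a$ have finite variance. Under the oracle rule,
Private-C-ColME with $\alpha_t=t/(t+1)$ and the weights \eqref{eq:W}
satisfies
\begin{align*}
&\frac1M\sum_{a\in[M]}\EE{(\hat\mu_a^{(t)}-\mu_a)^2}\\
&\quad=\frac1{Mt}\Biggl(\sum_{a:\,n_a\le2}\sigma_a^2
+\sum_{a:\,n_a\ge3}\frac{2(\sigma_a^2+\sigmaDP^2)}{n_a}\Biggr)\\
&\qquad+O\biggl(\frac{(\ln t)^2}{t^2}\biggr).
\end{align*}
\end{theorem}

\begin{IEEEproof}
An agent with $n_a\le2$ outputs its sample mean, whose MSE is
$\sigma_a^2/t$. Now fix a component with $n\ge3$ agents, common mean
$\mu$, and mixing block $W$. With $a$ ranging over this component, let
$V\triangleq\sum_a(\sigma_a^2+\sigmaDP^2)$ and define the vectors
\[
Y_t\triangleq\bigl(\pX_a^{(t)}-\mu\bigr)_a,\qquad
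U_t\triangleq(t+1)\bigl(\pmu_a^{(t)}-\mu\bigr)_a.
\]
Multiplying \eqref{eq:update} by $t+1$ and using $W\one=\one$ gives
\begin{equation}\label{eq:rec}
U_t=WU_{t-1}+Y_t,\qquad U_0=-\mu\one.
\end{equation}
The $Y_t$ are centered, different agents have independent data, and an
agent's means at times $s\le t$ have $s$ terms in common. Hence, for
$1\le s\le t$,
\begin{equation}\label{eq:cov}
\EE{(\one^\top Y_s)(\one^\top Y_t)}=\EE{Y_s^\top Y_t}
=\frac{sV}{st}=\frac Vt.
\end{equation}

\emph{The sum of the entries.}
Since $\one^\top W=\one^\top$, \eqref{eq:rec} gives
$\one^\top U_t=-n\mu+\sum_{s=1}^t\one^\top Y_s$. Exactly $2s-1$ ordered
pairs of times have maximum $s$, so by \eqref{eq:cov},
\begin{align}
\EE{(\one^\top U_t)^2}
&=n^2\mu^2+\sum_{s=1}^t(2s-1)\frac Vs\notag\\
&=2Vt+O(\ln t).\label{eq:sum}
\end{align}

\emph{The disagreement.}
Subtracting consecutive instances of \eqref{eq:rec} gives, for $t\ge1$,
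\[
U_{t+1}-U_t=W(U_t-U_{t-1})+(Y_{t+1}-Y_t).
\]
By \eqref{eq:cov}, $\norm{Y_{t+1}-Y_t}^2=V/t-V/(t+1)\le V/t^2$. The first
inequality of Lemma~\ref{lem:W} therefore yields
\[
\norm{U_{t+1}-U_t}\le\norm{U_t-U_{t-1}}+\sqrt V/t.
\]
As $U_1-U_0=Y_1$, it follows that
$\norm{U_{t+1}-U_t}\le\sqrt V(1+H_t)$. By the second inequality of
Lemma~\ref{lem:W}, \eqref{eq:rec}, and $\norm{Y_{t+1}}\le\sqrt V$,
\begin{align}
\norm{U_t^\perp}
&\le K\norm{U_t-WU_t}=K\norm{U_t-U_{t+1}+Y_{t+1}}\notag\\
&\le K\sqrt V(2+H_t)=O(\ln t).\label{eq:dis}
\end{align}

By Pythagoras' theorem, \eqref{eq:sum}, and \eqref{eq:dis}, the MSEs of
the agents in the component add up to
\begin{align*}
\frac{\norm{U_t}^2}{(t+1)^2}
&=\frac{\frac1n\EE{(\one^\top U_t)^2}+\norm{U_t^\perp}^2}{(t+1)^2}\\
&=\frac{2V}{nt}+O\biggl(\frac{(\ln t)^2}{t^2}\biggr).
\end{align*}
Summing over all components and dividing by $M$ completes the proof.
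\end{IEEEproof}

We also recover the faster-than-local guarantee of
\cite[Cor.~1]{Yakimenka25}.

\begin{cor}\label{cor:gain}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $n_a\ge3$
for some $a$ and that
\[
\sigmaDP^2<\frac{\sum_{a:\,n_a\ge3}\sigma_a^2(1-2/n_a)}
{2\sum_{a:\,n_a\ge3}1/n_a}.
\]
Then, for all large $t$, the average MSE is smaller than that of the local
sample means.
\end{cor}

\begin{IEEEproof}
The local sample means have average MSE $\frac1{Mt}\sum_a\sigma_a^2$. The
assumed inequality says exactly that the coefficient of $1/(Mt)$ in
Theorem~\ref{thm:main} is smaller than $\sum_a\sigma_a^2$.
\end{IEEEproof}

\begin{remark}
The proof applies unchanged to any fixed doubly stochastic and irreducible
blocks, so neither the convergence of $W^t$ nor a strict contraction is
implicit in it. For example, let each agent on a $4$-cycle give weight
$1/2$ to each of its two neighbors. Then $Wx=-x$ for
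$x=(1,-1,1,-1)^\top$, so $W^t$ has no limit and $W$ does not shrink the
disagreement, but the formula of Theorem~\ref{thm:main} still holds. How
well a component is connected affects only the remainder, through $K$.
\end{remark}

\subsection{Benchmarks}

Besides the local approach, a natural benchmark is to give every agent the
average of all $nt$ privatized samples in its component. The MSEs in the
component then add up to $V/(nt)$, which for $\sigmaDP=0$ is the ideal
benchmark of \cite{Yakimenka25}. For $n\ge3$, Private-C-ColME is
asymptotically worse than this average by a factor of $2$. The factor
arises in \eqref{eq:sum}, where $W$ does not appear. It is thus unrelated
to the graph: it comes from averaging running means, which gives early
samples more weight than late ones.

\section{Numerical Example}

We evaluate the formula for the data used in \cite[Sec.~V]{Yakimenka25},
keeping $\alpha_t=t/(t+1)$ (the curves plotted there use a different
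schedule). The samples are uniform with $\sigma_a^2=1/4$ and $L^2=3/4$, so
$\sigmaDP^2=6/\epsilon^2$. In a component with $n\ge3$ agents, the ratio
of the total MSE to that of the local approach tends to
\[
\frac{2V/n}{n/4}=\frac{2+48/\epsilon^2}{n}.
\]
For $\epsilon=1$, $2$, and $4$, this limit is below one exactly when the
component has at least $51$, $15$, and $6$ agents, respectively.

\begin{thebibliography}{99}

\bibitem{McMahan17}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and
B.~Ag\"uera~y~Arcas, ``Communication-efficient learning of deep networks
from decentralized data,'' in \emph{Proc. AISTATS}, 2017, pp.~1273--1282.

\bibitem{Ghosh20}
A.~Ghosh, J.~Chung, D.~Yin, and K.~Ramchandran, ``An efficient framework
for clustered federated learning,'' in \emph{Proc. NeurIPS}, 2020,
pp.~19586--19597.

\bibitem{Asadi22}
M.~Asadi, A.~Bellet, O.-A. Maillard, and M.~Tommasi, ``Collaborative
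algorithms for online personalized mean estimation,'' \emph{Trans. Mach.
Learn. Res.}, 2022.

\bibitem{Galante25}
F.~Galante, G.~Neglia, and E.~Leonardi, ``Scalable decentralized
algorithms for online personalized mean estimation,'' in \emph{Proc.
AAAI}, 2025, pp.~16699--16707, arXiv:2402.12812.

\bibitem{Yakimenka24}
Y.~Yakimenka, C.-W. Weng, H.-Y. Lin, E.~Rosnes, and J.~Kliewer,
``Differentially-private collaborative online personalized mean
estimation,'' 2024, arXiv:2411.07094.

\bibitem{Yakimenka25}
Y.~Yakimenka, H.-Y. Lin, E.~Rosnes, and J.~Kliewer,
``Communication-constrained private decentralized online personalized
mean estimation,'' 2025, arXiv:2511.04702.

\bibitem{Stankovic26}
N.~Stankovi\'c, ``Computationally efficient Laplacian CL-colME,'' 2026,
arXiv:2602.06070.

\bibitem{Braca13}
P.~Braca, ``Running consensus for decentralized detection,'' Ph.D.
dissertation, Univ. Salerno, 2010, arXiv:1305.3046.

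\bibitem{Bianchi13}
P.~Bianchi, G.~Fort, and W.~Hachem, ``Performance of a distributed
stochastic approximation algorithm,'' 2012, arXiv:1203.1505.

\bibitem{Halpern67}
B.~Halpern, ``Fixed points of nonexpanding maps,'' \emph{Bull. Amer.
Math. Soc.}, vol.~73, pp.~957--961, 1967.

\bibitem{Leustean07}
L.~Leu\c{s}tean, ``Rates of asymptotic regularity for Halpern iterations
of nonexpansive mappings,'' 2007, arXiv:0710.1692.

\bibitem{Bravo24}
M.~Bravo and J.~P. Contreras, ``Stochastic Halpern iteration in normed
spaces and applications to reinforcement learning,'' 2024,
arXiv:2403.12338.

\bibitem{Zhu10}
M.~Zhu and S.~Mart\'{\i}nez, ``Discrete-time dynamic average consensus,''
\emph{Automatica}, vol.~46, no.~2, pp.~322--329, 2010.

\bibitem{Dwork06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to
sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006,
pp.~265--284.

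\end{thebibliography}

\end{document}
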